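# Testing for additivity in multiple monotone regression: minimax rates in fixed and growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests for additivity of a regression function on $[0,1]^d$ that is bounded and nondecreasing in each variable, but need not be smooth or even continuous. The design is uniform, the errors are sub-Gaussian with an otherwise unspecified conditional law, and the alternative contains interactions of all orders, separated from zero in $L^2$. For $d$ up to a small multiple of $\ln n$, the minimax rate of testing is $d^{-1}n^{-2/(4+d)}$. Up to powers of $\ln\ln n$, the rate then equals $1/\ln n$ until $d$ reaches $\ln^3 n$, where it jumps to $(\ln n)^{-1/2}$ and stays until $d$ reaches $n$. It tends to zero if and only if $d=o(n\ln^2 n)$. For fixed $d$, the rate $n^{-2/(4+d)}$ also holds under an unknown design density bounded above and away from zero.

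**Keywords** Additive models · High dimension · Influences · Isotonic regression · Minimax testing

## 1 Introduction

Suppose that we observe independent, identically distributed pairs from the model

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad \mathbf x_i\in[0,1]^d,\quad i=1,\dots,n,\quad d\ge2. \tag{1}$$

Unless stated otherwise, $\mathbf x_i$ is uniform. About the errors we know only that

$$\mathbb E(e^{t\varepsilon_i}\mid \mathbf x_i)\le e^{t^2/2}\quad\text{for all real }t. \tag{2}$$

This covers binary responses and Gaussian errors of unknown variance at most one. Write

$$f(\mathbf x)=\mu+\sum_{l=1}^d f_l(x_l)+f_0(\mathbf x),$$

where the interaction $f_0$ is orthogonal in $L^2([0,1]^d)$ to all additive functions. When $f_0=0$, the function can be estimated at a univariate rate (Stone 1985), which is the main reason for fitting additive models.

Checks of this assumption go back to Tukey (1949). Nonparametric ones include Barry (1993), Eubank et al. (1995) and Härdle et al. (2001). Abramovich, De Feis and Sapatinas (2009) gave a minimax treatment of all orders of interaction at once. For a lattice design and $f_0$ in a Besov ball $B^s_{p,q}$, with $p\ge2$ and $s>\max(d/p,d/4)$, their rate is $n^{-2s/(4s+d)}$. For related results under other designs, see Guerre and Lavergne (2002) and Comminges and Dalalyan (2013).

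This theory has two limitations. It requires the interaction to be smooth, although the interaction is the component about which least is known. It also keeps $d$ fixed, and the expression $n^{-2s/(4s+d)}$ stops tending to zero once $d$ is of order $\ln n$. It therefore does not tell us whether additivity can be checked when there are many covariates, which is when additivity is most needed. The high-dimensional results of Gayraud and Ingster (2012) and Kotekal and Gao (2023) assume additivity and detect a signal.

We replace smoothness by knowledge of the direction of each effect. Let $\mathcal M$ be the class of measurable, coordinatewise nondecreasing functions $[0,1]^d\to[0,1]$, and let $\mathcal A$ consist of its additive members. This is the additive isotonic model (Bacchetti 1989; Mammen and Yu 2007). With $\|\cdot\|$ the $L^2$-norm, we test

$$H_0:f\in\mathcal A\qquad\text{versus}\qquad H_1:f\in\mathcal M,\ \ \|f_0\|\ge\rho. \tag{3}$$

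The class $\mathcal M$ is large. For fixed $d$, its estimation rate is $n^{-1/(2d)}$ up to logarithms (Han et al. 2019; Deng and Zhang 2020). Consistent estimation is impossible when $d\gg\ln^2n$ (Blum et al. 1998). Its members have in general only half a derivative in $L^2$, for which the formula above suggests the testing rate $n^{-1/(2+d)}$.

Testing additivity turns out to be much easier. For fixed $d$ the rate is $n^{-2/(4+d)}$, the value for a Lipschitz interaction. Consistent testing remains possible exactly as long as $d=o(n\ln^2n)$, so there may be more covariates than observations, with no sparsity assumption. We determine the rate in between up to factors of $\ln\ln n$, outside a narrow window at $d\approx\ln^3n$ where it changes abruptly. To our knowledge, the minimax rate for (3) was not known even for fixed $d$.

The closest high-dimensional work concerns the discrete cube. Rubinfeld and Servedio (2009) test uniformity of a monotone distribution through the sum of the coordinates, and prove a lower bound of order $d/\ln^2d$ on the sample size. One of our statistics is an analogue of theirs. Biau (2026) estimates monotone functions under an assumed bound on their total influence. We use a theorem of Kelman et al. (2020), the hypercontractive argument of Kahn et al. (1988) and Friedgut (1998), and the random monotone formulas of Talagrand (1996) and Blum et al. (1998).

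Section 2 states the rates and collects the tools. Section 3 constructs the tests, and Sect. 4 discusses their limits. All proofs are in the Appendix.

## 2 Formulations and definitions

### 2.1 Nonparametric hypothesis testing

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a test $\phi$, let $\alpha(\phi)$ and $\beta(\phi,\rho)$ be the suprema of its Type I and Type II error probabilities over the hypotheses (3) and over all error laws satisfying (2).

**Definition 1** The minimax rate of testing $\rho^*=\rho^*(n,d)$ is the infimum of those $\rho$ for which some test has $\alpha(\phi)\le\alpha$ and $\beta(\phi,\rho)\le\beta$.

Throughout, $L=\ln n$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $\beta$, and $n$ exceeds a threshold depending only on $\alpha$ and $\beta$.

**Theorem 1** *Consider the problem (3) in the model (1)–(2) with uniform design. There is an absolute constant $c_0\in(0,1)$ such that:*

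*(i) if $2\le d\le c_0L$, then $\rho^*\asymp d^{-1}n^{-2/(4+d)}$;*

*(ii) if $c_0L\le d\le L^3/(\ln L)^6$, then $1/L\lesssim\rho^*\lesssim(\ln L)/L$;*

*(iii) if $L^3\le d\le n(\ln L)^2$, then $L^{-1/2}\lesssim\rho^*\lesssim\{(\ln L)/L\}^{1/2}$;*

*(iv) if $d\ge n(\ln L)^2$, then $\rho^*\asymp\min\{1,(d/n)^{1/4}L^{-1/2}\}$.*

*Moreover, along any sequence $d=d_n$, one has $\rho^*\to0$ if and only if $d=o(n\ln^2n)$. All the lower bounds hold for binary responses.*

*Remark 1* For $d>4$ it matters that the noise level is unspecified. If the error variance were a known constant, comparing it with the mean squared residual of the fit in Lemma 1 below would give the rate $\{\ln(nd)/n\}^{1/4}$. That comparison is unavailable under (2).

### 2.2 Walsh series and influences

For $b=(l,j)$, let $z_b(\mathbf x)$ be $1$ or $-1$ according as the $j$-th binary digit of $x_l$ is one or zero. The products $\chi_S=\prod_{b\in S}z_b$ over finite sets $S$ form the Walsh basis of $L^2$. Put $\hat u(S)=\langle u,\chi_S\rangle$.

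Let $D_bu$ be half the difference between the values of $u$ at $z_b=1$ and at $z_b=-1$. The *total influence* of $u$ is $\mathbf I(u)=\sum_b\mathbb E|D_bu|$. We have

$$\|D_bu\|^2=\sum_{S\ni b}\hat u(S)^2,\qquad\text{and}\qquad \sum_S|S|\,\hat u(S)^2\le \mathbf I(u)\ \text{ if }|u|\le1. \tag{4}$$

For a univariate function of total variation $v$,

$$\mathbb E|D_ju|\le2^{-j}v,\qquad \mathbb E(D_ju)^2\le2^{-j}v^2. \tag{5}$$

If $f\in\mathcal M$, then $D_bf\ge0$, and so $\mathbb E|D_bf|=\langle f,z_b\rangle$. This use of binary digits goes back to Bourgain et al. (1992); see also Keller (2011). If $a\in\mathcal A$ has components $a_l$, their ranges $V_l=a_l(1)-a_l(0)$ satisfy $\sum_lV_l\le1$. Hence $\mathbf I(a)\le1$.

We need two known results. The first is the hypercontractive inequality (O'Donnell 2014, Chap. 9):

$$\sum_{|S|\le r}\hat u(S)^2\le3^r\|u\|_{4/3}^2. \tag{6}$$

The second follows at once from Theorem 1.3 of Kelman et al. (2020). There is an absolute constant $C$ such that, for every $F:\{-1,1\}^D\to\{0,1\}$ and every integer $r\ge1$,

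$$\sum_{|S|\le r}\hat F(S)^2\ln\frac1{\hat F(S)^2}\le C\ln(r+1)\,\mathbf I(F). \tag{7}$$

On $\{-1,1\}^D$, the symbols $\mathbb E_\theta$, $\|\cdot\|_\theta$ and $\mathbf I_\theta(u)=\sum_b\mathbb E_\theta|D_bu|$ refer to independent bits of mean $\theta$. Their density with respect to the uniform law is $p_\theta=\prod_b(1+\theta z_b)$. Multilinearity gives the Margulis–Russo formula

$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E_\theta u=\sum_b\mathbb E_\theta D_bu. \tag{8}$$

### 2.3 A pilot additive fit

We fit the null model on the first half of the sample.

**Lemma 1** *There is an estimator $\tilde a$ with values in $\mathcal A$ such that, under $H_0$,*

$$\mathbb E\|\tilde a-f\|^2\le C\min\left\{d^2n^{-2/3},\ \sqrt{\ln(nd)/n}\right\}.$$

*If the design has an unknown density between $1/B$ and $B$, the same bound holds with $C$ depending on $B$.*

Relabel the second half of the sample by $1,\dots,n'$, where $n'=\lfloor n/2\rfloor$. Put $e_i=y_i-\tilde a(\mathbf x_i)$ and $g=f-\tilde a$. Given the first half,

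$$\mathbb E(e_i\mid\mathbf x_i)=g(\mathbf x_i),\qquad \mathbb E(e_i^2\mid\mathbf x_i)\le2 .$$

Whatever the value of $\tilde a$, we have $|g|\le1$ and $\|g\|\ge\|f_0\|$.

## 3 Main results

### 3.1 A minimax test for additivity in low dimension

A monotone function can be rough, but its difference from an additive function cannot lie entirely at fine scales.

**Proposition 1** *There is an absolute constant $C_1$ with the following property. For every $a\in\mathcal A$ and real $k\ge1$, there is a subspace $W\subset L^2$ of dimension at most $(C_1k)^d$ whose orthogonal projection satisfies*

$$\|P_W(f-a)\|^2\ge\tfrac12\|f-a\|^2\qquad\text{for all }f\in\mathcal M\text{ with }\|f-a\|\ge\frac1{kd}.$$

Take $k=n^{2/(4+d)}/(2C_1)$ and $\delta=1/(kd)$. Choose $c_0$ so that $k\ge1$ whenever $2\le d\le c_0L$. Let $(w_\nu)$ be an orthonormal basis of the space $W$ associated with $\tilde a$, and define

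$$U=\frac1{n'(n'-1)}\sum_{i\ne i'}e_ie_{i'}\sum_\nu w_\nu(\mathbf x_i)w_\nu(\mathbf x_{i'}),\qquad \phi^{(0)}=\mathbf 1\{U>A\delta^2\}. \tag{9}$$

**Theorem 2** *In the setting of Theorem 1, let $2\le d\le c_0L$. For suitable $A$ and $C$, depending only on $\alpha$ and $\beta$,*

$$\alpha(\phi^{(0)})\le\alpha,\qquad \beta\big(\phi^{(0)},Cd^{-1}n^{-2/(4+d)}\big)\le\beta .$$

For fixed $d$, neither the uniform design nor the breadth of the error model affects the rate.

**Theorem 3** *Fix $d\ge2$ and $B\ge1$, and let the design have an unknown density between $1/B$ and $B$. Under (2), the minimax rate for (3) is of order $n^{-2/(4+d)}$ as $n\to\infty$, with constants depending on $d,B,\alpha,\beta$. It is attained by a test of the form (9). The lower bound already holds for the uniform design and $N(0,\sigma^2)$ errors with unknown $\sigma\in[1/2,1]$.*

### 3.2 Tests for additivity in high dimension

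These tests scan the residuals against a dictionary derived from (7).

**Proposition 2** *Let $n$ be large, $D\le n^2$ and $J=\lceil\log_2(4D)\rceil$. Let $\theta\in[-1/2,1/2]$ be a multiple of $2^{-J}$. There is a family $\mathcal G_\theta$ of functions $\{-1,1\}^D\to[0,1]$, with $\ln|\mathcal G_\theta|\le n^{1/10}$, such that every $u:\{-1,1\}^D\to[0,1]$ satisfies*

$$\min_{\psi\in\mathcal G_\theta}\|\sqrt u-\sqrt\psi\|_\theta^2\le\eta\,\mathbf I_\theta(u)+L^{-4},\qquad \eta=C_2\frac{\ln L}L,$$

*where $C_2$ is an absolute constant.*

Given a finite family $\mathcal H$, split the second half of the sample into $\lceil8\ln(n|\mathcal H|)\rceil$ equal blocks, discarding any remainder. Let $T_h$ be the median of the block averages of $e_ih(\mathbf x_i)$, and put

$$\phi_{\mathcal H}=\mathbf 1\Big\{\max_{h\in\mathcal H}|T_h|>n^{-1/6}\Big\}.$$

For the first test, use the first $m=\lceil7\log_2L\rceil$ digits of each covariate, so that $D=dm$. With $\theta_n=(\ln L)^{9/4}/L$, let

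$$\phi^{(1)}=\phi_{\mathcal H_1},\qquad \mathcal H_1=\{p_\theta\sqrt\psi:\ \psi\in\mathcal G_\theta,\ \theta\in2^{-J}\mathbb Z,\ |\theta|\le\theta_n\}.$$

For the second test, use $m=\lceil L\rceil$ digits. Let $\mathcal H_2$ consist of the corresponding $dm$ bits $z_b$ and the functions $\sqrt\psi$, $\psi\in\mathcal G_0$. Put

$$T=\frac1n\sum_{i=1}^ny_i\sum_{l=1}^d\ln\frac{x_{li}}{1-x_{li}},\qquad \phi^{(2)}=\max\Big(\phi_{\mathcal H_2},\ \mathbf 1\{T>1+A\sqrt{d/n}\}\Big),$$

where $T$ uses the whole sample.

**Theorem 4** *In the setting of Theorem 1, for suitable $A$ and $C$ depending only on $\alpha$ and $\beta$, the following tests have error probabilities at most $\alpha$ and $\beta$:*

*(a) $\phi^{(1)}$, if $d\le L^3/(\ln L)^6$ and $\rho=C(\ln L)/L$;*

*(b) $\phi^{(2)}$, if $d\le nL^2$ and $\rho^2=C(\ln L+\sqrt{d/n})/L$.*

*Remark 2* The transition at $L^3$ has an informal explanation. The least favourable interactions in case (iii) are rare jumps of constant height, each involving about $L$ covariates. Tilting all covariates by $\theta$ multiplies the frequency of such jumps by about $e^{\theta L}$, whereas an additive mean moves by about $\theta$. The sample is informative about tilts up to $\theta\approx\sqrt{L/d}$. The exponential growth is therefore visible when $d\ll L^3$.

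## 4 Concluding remarks

For bounded monotone regression with independent uniform covariates, additivity can be tested consistently against interactions of all orders far beyond the dimensions in which the function can be estimated. The same holds for independent covariates with known continuous marginals, by a monotone change of variables.

Some gaps remain. The bounds in Theorem 1(ii) and (iii) differ by factors of $\ln\ln n$ and $\sqrt{\ln\ln n}$, which enter through (7). We have not determined the rate in the window $L^3/(\ln L)^6<d<L^3$. Dependent covariates are covered only for fixed $d$. Finally, the procedures involve exhaustive searches, and we make no claim of computational efficiency.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, and they depend on $d$ only in the proof of Theorem 3.

### Proof of Theorem 1

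The upper bounds follow from Theorems 2 and 4 and the trivial bound $\rho^*\le1$. The criterion for $\rho^*\to0$ follows from Theorem 4(b) and the lower bound in (iv).

Put $\kappa=(1-\alpha-\beta)/3$. To prove $\rho^*\ge\rho$, it suffices to construct a random $f\in\mathcal M$ with two properties: $\|f_0\|\ge\rho$ with probability at least $1-\kappa$, and the mixture law of the data is within $\kappa$ of a null law in total variation. We use Bernoulli responses. A construction in $d'$ covariates serves for every $d\ge d'$. Let $\Pi$ be the projection onto additive functions.

*Cases (i) and (ii).* Let $k=\lceil An^{2/(4+d)}\rceil$, with $A$ large, and $\tau=1/(4dk)$. Divide the cube into $k^d$ equal cells, indexed by $Q\in\{0,\dots,k-1\}^d$. On the cell $Q$ set

$$a=a_Q=\frac14+\frac1{2dk}\sum_lQ_l,\qquad f=a_Q+\tau\zeta_Q,$$

where the $\zeta_Q$ are independent random signs. A step up to a neighbouring cell raises $a$ by $2\tau$, so $f\in\mathcal M$.

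The additive functions that are constant on cells form a space of dimension $1+d(k-1)$. Hence

$$\mathbb E\|\Pi(f-a)\|^2=\tau^2\{1+d(k-1)\}k^{-d}\le2\tau^2/k .$$

Since $\|f-a\|=\tau$, we get $\|f_0\|\ge\tau/2$ with probability at least $1-3/k$.

Let $\zeta'$ be an independent copy of $\zeta$. The variables $\Gamma_Q=\tau^2\zeta_Q\zeta_Q'/\{a_Q(1-a_Q)\}$ are independent, centred and bounded by $C\tau^2$. By Hoeffding's lemma, the $\chi^2$-divergence of the mixture from the law under $a$ satisfies

$$1+\chi^2=\mathbb E\Big(1+k^{-d}\sum_Q\Gamma_Q\Big)^n\le\exp(Cn^2\tau^4k^{-d})\le\exp(CA^{-6}). \tag{10}$$

Taking $A$ large proves (i). Using $\lfloor c_0L\rfloor$ covariates proves (ii).

*A random monotone formula.* Assume $L^3\le d\le nL^2$. Let $w=\lceil4\log_2n\rceil$ and $1/n\le\gamma\le1/4$. Say that $\mathbf x$ *satisfies* a set $R\subset\{1,\dots,d\}$ if $x_l>1/2$ for all $l\in R$. Draw a Poisson number, of mean $\gamma2^w$, of independent uniform sets of size $w$. Let $F(\mathbf x)$ be the indicator that $\mathbf x$ satisfies at least one of them. Then $F$ is monotone. With $s=s(\mathbf x)=\#\{l:x_l>1/2\}$,

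$$\mathbb EF(\mathbf x)=q(s)=1-e^{-\Lambda(s)},\qquad \Lambda(s)=\gamma2^w\binom sw\Big/\binom dw .$$

For uniform $\mathbf x$ we have $\mathbb E\Lambda=\gamma$. For two independent sets $R,R'$ we have $\mathbb E\Lambda^2=\gamma^2\mathbb E2^{|R\cap R'|}\le\gamma^2(1+w/d)^w$. As $w^2/d\to0$,

$$\operatorname{Var}q\le\operatorname{Var}\Lambda\le2\gamma^2w^2/d. \tag{11}$$

Let $\Lambda_2(\mathbf x,\mathbf x')$ be the expected number of drawn sets satisfied by both points. Its integral is $\gamma2^{-w}\le\gamma n^{-4}$.

Given the design, delete all sets satisfied by two or more design points. The values $F(\mathbf x_i)$ then become independent, because they depend on disjoint parts of a Poisson process. The deletion changes $F(\mathbf x_i)$ with probability at most $\sum_{i'\ne i}\Lambda_2(\mathbf x_i,\mathbf x_{i'})$. So the joint law of the $F(\mathbf x_i)$ is within $2\sum_{i\ne i'}\Lambda_2(\mathbf x_i,\mathbf x_{i'})$ of the product of its marginals, and this bound has mean $O(n^{-2})$.

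For a deterministic nondecreasing $u$ with values in $[0,1/2]$, put

$$f=u(s)+F/4,\qquad \bar f=u(s)+q(s)/4 .$$

We have shown that the mixture law under $f$ is within $o(1)$ of the law under $\bar f$.

Next, $0\le\operatorname{Cov}(F(\mathbf x),F(\mathbf x'))\le\Lambda_2(\mathbf x,\mathbf x')$. Hence $\operatorname{Var}\langle F,h\rangle\le\gamma n^{-4}$ for every fixed $h$ with $|h|\le1$. Applying this to $1,z_{(1,1)},\dots,z_{(d,1)}$ gives $\mathbb E\|\Pi(F-q)\|^2=o(\gamma)$. Applying it to $1-2q$ shows that $\|F-q\|^2=\langle F,1-2q\rangle+\|q\|^2$ has standard deviation $o(\gamma)$. Its mean is

$$\mathbb E\,q(1-q)\ge\mathbb E(\Lambda-\tfrac32\Lambda^2)\ge\gamma/2 .$$

Thus, with probability $1-o(1)$,

$$\|f_0\|\ge\sqrt\gamma/8-\|\bar f-a\|\quad\text{for every additive }a. \tag{12}$$

*Case (iii).* Let $\gamma=c/L$ and $s^*=\lfloor d/2+\sqrt{dL}\rfloor$. Since $d\ge L^3$, we have $2s^*/(d-1)\le1+3/L$. For $s\le s^*$ and $c$ small,

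$$q(s+1)-q(s)\le\Lambda(s+1)-\Lambda(s)\le\frac{2\gamma w}d\Big(\frac{2s}{d-1}\Big)^{w-1}\le\frac1d .$$

Put $a=1/4+s/(4d)\in\mathcal A$ and $u(s)=a-q(\min(s,s^*))/4$. Then $u$ is nondecreasing with values in $[0,1/2]$, and $\bar f=a$ on $\{s\le s^*\}$. By Hoeffding's inequality, the complement of this set has measure at most $n^{-2}$. The laws under $\bar f$ and $a$ are therefore within $1/n$, and (12) gives $\|f_0\|\gtrsim L^{-1/2}$.

*Case (iv).* We may assume $n\le d\le nL^2$. Take $\gamma=c\sqrt{d/n}/L$, $u=1/4$ and the constant $a=\int\bar f$. By (11), $\|\bar f-a\|^2\le Cc^2/n$. For small $c$, the $\chi^2$-divergence between the laws under $\bar f$ and $a$ is as small as required. Now (12) gives $\|f_0\|\gtrsim\sqrt\gamma$. □

### Proof of Lemma 1

Let $\tilde a$ be the least squares estimator over a finite set $\mathcal N\subset\mathcal A$, computed from the $n''=n-n'$ observations of the first half. Put $Z_a=(y-a(\mathbf x))^2-(y-f(\mathbf x))^2$. By (2),

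$$\mathbb Ee^{-Z_a/4}\le\mathbb Ee^{-(a-f)^2/8}\le e^{-\|a-f\|^2/10}.$$

Hence $\mathbb E\max_{a\in\mathcal N}\{n''\|a-f\|^2/10-\sum_iZ_{a,i}/4\}\le\ln|\mathcal N|$. Since $\tilde a$ minimizes $\sum_iZ_{a,i}$,

$$\mathbb E\|\tilde a-f\|^2\le C\Big(\min_{a\in\mathcal N}\|a-f\|^2+\frac{\ln|\mathcal N|}n\Big).$$

This argument works in the $L^2$-norm of any design, which gives the last claim of the lemma.

Monotone functions $[0,1]\to[0,1]$ have $L^2$-entropy at most $C/t$ at radius $t$ (van der Vaart and Wellner 1996, Theorem 2.7.5). So $\mathcal A$ has a $t$-net with $\ln|\mathcal N|\le Cd^2/t$. Taking $t=n^{-1/3}$ gives the first bound.

For the second we use Maurey's sampling argument. Every $f\in\mathcal A$ is, almost everywhere, a mixture of $0$, $1$ and the functions $\mathbf 1\{x_l>t\}$. Rounding the thresholds to multiples of $1/n$ and averaging $N$ independent draws gives mean squared error at most $C(1/N+1/n)$. There are at most $(d(n+1)+2)^N$ such averages. Take $N=\lceil\sqrt{n/\ln(nd)}\rceil$, and use whichever net gives the smaller bound. □

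### Proofs of Proposition 1 and Theorems 2 and 3

We need a version of the adaptive partition of Birman and Solomyak (1967) in which neighbouring intervals have comparable lengths.

**Lemma 2** *Let $h$ be nondecreasing on $[0,1]$ with range $V$, let $0<\delta<1$, and put $K=1+V/\delta$. There is a partition of $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ such that neighbouring lengths differ by a factor of at most two, $|I_1|,|I_N|\le\delta^2$, and*

$$N\le C\{K+\ln(1/\delta)\},\qquad \sum_r|I_r|^{1/2}\le C\sqrt K,\qquad \sum_r|I_r|\,\omega_r^2\le C\delta^2 .$$

*Here $\omega_r$ is the oscillation of $h$ on the union of $I_r$ and its neighbours.*

*Proof* Let $\nu$ be the Stieltjes measure of $h/(K\delta)$, whose mass is at most one. For a dyadic interval $I$, let $I^*$ be the closed concentric interval of length $5|I|$. Call $I$ *active* if $|I|\nu(I^*)^2>K^{-3}$, or if $|I|>\delta^2$ and $I^*$ contains $0$ or $1$.

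The interval $[0,1]$ is active. If $I'$ is the parent of $I$, or a dyadic neighbour of the parent of the same length as the parent, then $I^*\subset I'^*$. So $I'$ is active whenever $I$ is.

Take the partition into inactive intervals with active parents. Its end intervals have length at most $\delta^2$. Suppose that two of its members $I,I'$ were adjacent with $|I'|\ge4|I|$. The ancestor of $I$ of length $|I'|/2$ is active and its parent is adjacent to $I'$, so $I'$ would be active. Thus neighbouring lengths differ by a factor of at most two, and $\omega_r\le K\delta\,\nu(I_r^*)$.

Over dyadic intervals of length $2^{-j}$ we have $\sum\nu(I^*)\le6$. So at most $\min(2^j,6K^{3/2}2^{-j/2})$ of them are active for the first reason. At most six are active for the second reason, and only if $2^{-j}>\delta^2$. Summing over $j$, with weights $1$ and $2^{-j/2}$, gives the first two bounds.

Finally, an inactive interval satisfies both $|I|\nu(I^*)^2\le K^{-3}$ and $|I|\nu(I^*)^2\le K^{-3/2}|I|^{1/2}\nu(I^*)$. Hence

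$$\sum_r|I_r|\nu(I_r^*)^2\le\sum_j\min\big(2^jK^{-3},\,6K^{-3/2}2^{-j/2}\big)\le CK^{-2}.$$

Multiplying by $(K\delta)^2$ gives the third bound. □

*Proof of Proposition 1* Put $\delta=1/(kd)$ and $g=f-a$, so that $\|g\|\ge\delta$. Apply Lemma 2 to each $a_l$, with $K_l=1+kdV_l$, and form the product partition into cells $Q$. The average of the $K_l$ is at most $2k$. By the arithmetic-geometric mean inequality,

$$\#\{Q\}\le\{C(k+\ln(kd))\}^d,\qquad \Sigma:=\sum_Q|Q|^{1/2}\le(Ck)^{d/2}. \tag{13}$$

Fix $l$ and all coordinates other than $x_l$. Let $v_r$ be the variation of $g$ on the $r$-th interval of axis $l$. On the two end intervals, $v_r\le2$. Otherwise, for any $t\in I_{r-1}$ and $t'\in I_{r+1}$, monotonicity gives

$$v_r\le f(t')-f(t)+\omega_r\le g(t')-g(t)+2\omega_r .$$

Square this and average over $t$ and $t'$. Then multiply by $|I_r|$, sum over $r$, and integrate over the other coordinates. Lemma 2 yields

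$$\int\sum_r|I_r|v_r^2\,\mathrm d\mathbf x_{(-l)}\le C(\|g\|^2+\delta^2)\le C\|g\|^2. \tag{14}$$

Expand $g$ on each cell in the orthonormal Walsh basis transported to that cell, with coefficients $g_{Q,S}$. Give $S$ the weight $\operatorname{wt}(S)=\sum_{(l,j)\in S}j$. By (4), (5) and (14),

$$\sum_{Q,S}\operatorname{wt}(S)\,g_{Q,S}^2\le\sum_{l=1}^d\sum_{j\ge1}j2^{-j}C\|g\|^2=C_0d\|g\|^2 .$$

So the sets of weight above $4C_0d$ carry at most a quarter of $\|g\|^2$. The number of remaining sets $S$ is at most $e^{4C_0d}\prod_{j\ge1}(1+e^{-j})^d\le C^d$.

If $k\ge d$, retain all cells; by (13) there are at most $(Ck)^d$. If $k<d$, discard the cells with $|Q|^{1/2}<\delta^2/(4\Sigma)$. Their total volume is at most $\delta^2/4$, and $|g|\le1$, so they carry at most a quarter of $\|g\|^2$. At most $4\Sigma^2/\delta^2\le4d^4(Ck)^d$ cells remain.

The Walsh functions of weight at most $4C_0d$ on the retained cells span the required space $W$, which does not depend on $f$. □

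*Proof of Theorem 2* Given $\tilde a$, the variance formula for $U$-statistics gives

$$\mathbb EU=\|P_Wg\|^2,\qquad \operatorname{Var}U\le C\Big(\frac{\mathbb EU}n+\frac{\dim W}{n^2}\Big)\le C(\delta^2\,\mathbb EU+\delta^4). \tag{15}$$

The last step uses $1/n\le(C_1k)^{d/2}/n=2^{-d/2}n^{-4/(4+d)}\le C\delta^2$.

We also have $d^2n^{-2/3}\le C\delta^2$. For $d=2$ the exponents agree. For $3\le d\le L$, use $4/(4+d)\le4/7<2/3$. By Lemma 1, under $H_0$ we have $\|g\|^2\le A\delta^2/2$ with probability at least $1-C/A$. Chebyshev's inequality then gives $\alpha(\phi^{(0)})\le C/A$.

If $A\ge1$ and $\|f_0\|\ge2\sqrt A\,\delta$, Proposition 1 gives $\mathbb EU\ge2A\delta^2$ for every value of $\tilde a$. By (15), the Type II error is at most $C/A$. Choose $A$ large. □

*Proof of Theorem 3* Apply Lemma 2 to the components of $\tilde a$ with $\delta=n^{-2/(4+d)}$. Let $W$ consist of the functions that are constant on the product cells, so that $\dim W\le C\delta^{-d}$. Let $p$ be the design density and put $\bar g_Q=\int_Qgp\big/\int_Qp$.

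If $Q$ has no end interval as a side, let $Q^+$ and $Q^-$ be obtained by moving one interval up, or down, on every axis. Let $\omega_Q$ be the sum of the oscillations $\omega_r$ attached to the $d$ sides of $Q$. Monotonicity gives

$$\bar g_{Q^-}-\omega_Q\le g\le\bar g_{Q^+}+\omega_Q\quad\text{on }Q .$$

The other cells have total volume at most $2d\delta^2$. Since $|Q|\le2^d|Q^\pm|$,

$$\|g\|^2\le C\Big(\sum_Q|Q|\bar g_Q^2+\delta^2\Big).$$

Now $\mathbb EU=\|P_W(gp)\|^2$, which lies between $B^{-2}\sum_Q|Q|\bar g_Q^2$ and $B^2\|g\|^2$. The variance bound in (15) still holds. The upper bound follows as in Theorem 2.

For the Gaussian lower bound, modify the construction in case (i). Let the $\zeta_Q$ have a finitely supported law sharing its first $K\ge2$ moments with $\xi\sim N(0,1)$; Gauss–Hermite quadrature provides one. Take $\tau=1/(4dk\|\zeta\|_\infty)$ and $\sigma=1/2$. Then $f\in\mathcal M$, and $\|f_0\|\ge\tau/2$ with probability tending to one.

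Let $\varphi_t$ be the $N(\tau t,\sigma^2)$ density and $\bar\varphi=\mathbb E\varphi_\zeta$. Compare the mixture with the model having regression function $a$ and error density $\bar\varphi$. Formula (10) holds with

$$\Gamma_Q=\int(\varphi_{\zeta_Q}-\bar\varphi)(\varphi_{\zeta'_Q}-\bar\varphi)/\bar\varphi .$$

Indeed, these variables are centred, and $|\Gamma_Q|\le C\tau^2$ by the Cauchy–Schwarz inequality and convexity of the $\chi^2$-divergence.

Let $\varphi^*$ be the $N(0,\sigma^2+\tau^2)$ density. The Hermite expansion gives, for small $\tau$,

$$\Big(\int|\bar\varphi-\varphi^*|\Big)^2\le\int\frac{(\bar\varphi-\varphi^*)^2}{\varphi_0}=\sum_{j>K}\frac{(\tau/\sigma)^{2j}}{j!}(\mathbb E\zeta^j-\mathbb E\xi^j)^2\le C\tau^{2K+2}.$$

Take $K=d+2$, so that $n\tau^{K+1}\to0$. The reference model is then within $o(1)$ of a Gaussian null model. □

### Proofs of Proposition 2 and Theorem 4

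*Proof of Proposition 2* Since $(\sqrt u-\sqrt\psi)^2\le|u-\psi|$, it is enough to approximate $u$ in $L^1$. First let $\theta=0$, and allow $D\le n^3$.

For Boolean $F$, retain the Walsh terms with $|S|\le\lceil L\rceil$ and $\hat F(S)^2\ge n^{-1/20}$. By (4) and (7), the discarded terms have squared norm at most $C\,\mathbf I(F)(\ln L)/L$. Round the retained coefficients, of which there are at most $n^{1/20}$, to multiples of $1/n$. Let $F'$ be the indicator that the resulting polynomial exceeds $1/2$. Markov's inequality gives

$$\mathbb E|F-F'|\le C\,\mathbf I(F)(\ln L)/L+C/n .$$

There are at most $\exp(Cn^{1/20}L^2)$ possible functions $F'$.

For general $u$ we have $\mathbf I(u)=\int_0^1\mathbf I(\mathbf 1\{u>t\})\,\mathrm dt$. Let $N=\lceil2L^4\rceil$. By averaging over $t\in[0,1)$, we can choose $t$ so that the functions $F_j=\mathbf 1\{u>(j+t)/N\}$, $0\le j<N$, have mean total influence at most $\mathbf I(u)$. Their average is within $1/N$ of $u$. The function $\psi=N^{-1}\sum_jF_j'$ has the required accuracy, and the logarithm of the number of such functions is at most $Cn^{1/20}L^6\le n^{1/10}$.

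For $\theta\ne0$, generate $z_b$ by comparing $(1-\theta)/2$ with a uniform number having $J+1$ binary digits. Flipping the $j$-th digit changes $z_b$ with probability at most $2^{1-j}$. As a function of these $D(J+1)\le n^3$ uniform bits, $u$ therefore has total influence at most $2\mathbf I_\theta(u)$. Apply the case $\theta=0$ and take conditional expectations given $z$, which does not increase the $L^1$-error. □

**Lemma 3** *Let $d\le nL^2$, $\ln|\mathcal H|\le2n^{1/10}$, and $\|h\|\le n^{1/20}$ for all $h\in\mathcal H$. Then $\alpha(\phi_{\mathcal H})=o(1)$. Given $\tilde a$, the test rejects with probability at least $1-1/n$ whenever*

$$\max_{h\in\mathcal H}|\langle g,h\rangle|\ge2n^{-1/6}. \tag{16}$$

*Proof* By Chebyshev's inequality, each block average is within $Cn^{-2/5}$ of $\langle g,h\rangle$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians have this accuracy with probability at least $1-1/n$. This proves the second claim.

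Under $H_0$, Lemma 1 gives $\|g\|\le Ln^{-1/4}$ with probability $1-o(1)$. On that event, $|\langle g,h\rangle|\le Ln^{-1/5}=o(n^{-1/6})$ for all $h$. □

*Proof of Theorem 4(a)* For $h\in\mathcal H_1$ we have $\|h\|^2\le\exp(\theta_n^2dm)=n^{o(1)}$, by the bound on $d$. So Lemma 3 applies. Write $a=\tilde a$ and $\lambda=1/(K\eta)$, where $K$ is a large absolute constant. We show that $\|g\|\ge2/\lambda$ implies (16).

*Step 1: reduction to finitely many bits.* Replace $f$, $a$ and $g$ by their conditional expectations given the first $m$ digits of each covariate. This preserves monotonicity and the inner products in (16). By (4) and (5), it reduces $\|g\|^2$ by at most $2d2^{-m}\le2L^{-4}$. Hence $\|g\|\ge1/\lambda$ after the replacement.

We may assume $\|g_+\|\ge\|g_-\|$. Otherwise, apply Steps 2 and 3 to $1-f(-z)$ and $1-a(-z)$, which exchanges $g_+$ with $g_-$ and $\theta$ with $-\theta$.

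*Step 2: two differential inequalities.* For $0\le\theta\le\theta_n$, put

$$\Phi(\theta)=\mathbb E_\theta g_+^2,\qquad \Psi(\theta)=\mathbb E_\theta g_-^2,\qquad \Delta=\sum_bD_ba .$$

The function $D_{(l,j)}a$ depends only on the $m$ digits of $x_l$, whose tilted density is at most $(1+\theta_n)^m\le2$. By (5),

$$\|\Delta\|_\theta\le\sqrt2\sum_{l,j}2^{-j/2}V_l\le4 .$$

Let $z^-$ and $z^+$ be the lower and upper ends of an edge in direction $b$. As $f$ is monotone, $g(z^+)-g(z^-)\ge-2D_ba$. By convexity of $t\mapsto t_\pm^2$,

$$D_b(g_+^2)\ge-2g_+(z^-)D_ba,\qquad D_b(g_-^2)\le2g_-(z^+)D_ba .$$

Each end of the edge has conditional probability at least $1/4$. Summing over $b$ and using the Cauchy–Schwarz inequality, we obtain

$$\sum_b\mathbb E_\theta\{D_b(g_+^2)\}_-\le8\,\mathbb E_\theta(g_+\Delta)\le32\sqrt\Phi,$$

and likewise $\sum_b\mathbb E_\theta D_b(g_-^2)\le32\sqrt\Psi$. By (8) and the identity $|t|=t+2t_-$,

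$$\mathbf I_\theta(g_+^2)\le\Phi'+64\sqrt\Phi,\qquad \Psi'\le32\sqrt\Psi. \tag{17}$$

*Step 3: choice of the tilt.* Let $\theta$ maximize $e^{-\lambda\theta}\Phi(\theta)$ on $[0,\theta_n]$. For large $n$ we have $\Phi(0)\ge1/(2\lambda^2)\ge L^{-2}$ and $e^{-\lambda\theta_n}\le L^{-3}$. Since $\Phi\le1$, the maximizer is not $\theta_n$. Therefore $\Phi'(\theta)\le\lambda\Phi(\theta)$, and

$$\sqrt{\Phi(\theta)}\ge e^{\lambda\theta/2}\sqrt{\Phi(0)}\ge\sqrt{\Phi(0)}+\theta/4 .$$

The second inequality in (17) gives

$$\sqrt{\Psi(\theta)}\le\sqrt{\Psi(0)}+16\theta\le64\sqrt{\Phi(\theta)} .$$

Using also the first inequality in (17), and $\sqrt{\Phi(\theta)}\ge1/(2\lambda)$, we conclude that

$$\mathbf I_\theta(g_+^2)\le C\lambda\Phi(\theta),\qquad \|g\|_\theta^2\le C\Phi(\theta),\qquad \Phi(\theta)\ge cL^{-2}. \tag{18}$$

Round $\theta$ towards zero to a multiple of $2^{-J}$. This changes $p_\theta$ pointwise by a factor between $1/2$ and $2$, so (18) persists with other absolute constants.

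*Step 4: detection.* By Proposition 2 and (18), some $\psi\in\mathcal G_\theta$ satisfies $\|g_+-\sqrt\psi\|_\theta^2\le C\Phi(\theta)/K$. For large $K$,

$$\langle g,p_\theta\sqrt\psi\rangle\ge\Phi(\theta)-\|g\|_\theta\|g_+-\sqrt\psi\|_\theta\ge\Phi(\theta)/2\ge cL^{-2}.$$

This proves (16). □

*Proof of Theorem 4(b)* Let $H(t)=-t\ln t-(1-t)\ln(1-t)$. The main effects $f_l$ of $f\in\mathcal M$ are nondecreasing. Integration by parts, and independence of the covariates, give

$$\mathbb ET=\sum_l\int H\,\mathrm df_l,\qquad \operatorname{Var}T\le Cd/n .$$

Under $H_0$ we have $\mathbb ET\le\ln2$. With Lemma 3, this gives $\alpha(\phi^{(2)})\le C/A^2+o(1)$.

If $\mathbb ET>1+2A\sqrt{d/n}$, the test rejects with probability at least $1-C/A^2$. Fix $A$ large, and assume from now on that $\mathbb ET\le1+2A\sqrt{d/n}$.

The $j$-th digit function satisfies $0\le\int_t^1z_j\le\min(2^{-j},t,1-t)$, and the sum of these bounds over $j$ is at most $CH(t)$. By monotonicity,

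$$\mathbf I(f)=\sum_{l,j}\int\Big(\int_t^1z_j\Big)\mathrm df_l(t)\le C\,\mathbb ET .$$

Hence $\mathbf I(g)\le V:=C(1+\sqrt{d/n})$, and $V\le CL$.

Let $\mathcal B=\{b:\mathbb E|D_bg|\ge n^{-1/8}\}$. Then $|\mathcal B|\le Vn^{1/8}$, and by (5) the set $\mathcal B$ involves only the first $\lceil L\rceil$ digits of each covariate. Let $g^*$ be the conditional expectation of $g$ given the bits in $\mathcal B$. Take $r=\lfloor L/40\rfloor$. Since $|D_bg|\le1$, (4) and (6) give

$$\|g-g^*\|^2\le\frac Vr+3^r\sum_{b\notin\mathcal B}(\mathbb E|D_bg|)^{3/2}\le\frac Vr+3^rn^{-1/16}V\le\frac{CV}L. \tag{19}$$

If $|\langle g,z_b\rangle|\ge2n^{-1/6}$ for some $b\in\mathcal B$, then (16) holds. Otherwise, monotonicity of $f$ and $\tilde a$ gives

$$\mathbf I(g^*)\le\sum_{b\in\mathcal B}\langle f+\tilde a,z_b\rangle\le2\mathbf I(\tilde a)+2|\mathcal B|n^{-1/6}\le3 .$$

Suppose that $\|g\|^2\ge K(V/L+\eta)$, with $K$ large. By (19), $\|g^*\|^2\ge\|g\|^2/2$. So one of the parts $g^*_+$, $g^*_-$, call it $v$, satisfies $|\langle g,v\rangle|=\|v\|^2\ge\|g\|^2/4$.

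As $\mathbf I(v^2)\le2\mathbf I(g^*)\le6$, Proposition 2 provides $\psi\in\mathcal G_0$ with $\|v-\sqrt\psi\|^2\le7\eta$. Therefore

$$|\langle g,\sqrt\psi\rangle|\ge\|g\|^2/4-\sqrt{7\eta}\,\|g\|\ge\|g\|^2/8,$$

and (16) holds again. Since $\|g\|\ge\|f_0\|$ and $V/L+\eta\le C(\ln L+\sqrt{d/n})/L$, Lemma 3 completes the proof. □
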